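# Γ-Tightness and Linear Recursion over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifschitz and Yang proved that, under assumptions $\Gamma$, the completion of a Lloyd-Topor program describes its stable models if all chains of some length $n$ in the program can be refuted. We ask how large $n$ may have to be. We consider stratified programs with linear recursion over the integers with order and addition of constants. The set $\Gamma$ is the theory of that structure, together with finitely many assumptions that do not mention the predicates defined by the program. In the worst case $n$ is $2^{2^{\Theta(N)}}$, where $N$ is the size of the program and the added assumptions, and deciding whether $n$ exists is EXPSPACE-complete. For the same programs, the equivalence between stable models and completion is undecidable. If we allow two recursive atoms in a rule, or unrestricted addition, then $n$ has no computable bound.

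## 1 Introduction

Fages [6] showed that the stable models of a logic program coincide with the models of its completion [3] when the program's positive dependencies are well-founded. Conditions of this kind are known as tightness [5]. They allow us to reason about answer set programs in classical logic.

Lifschitz and Yang [17] found such a condition for general stable models [9] and Lloyd-Topor completion [19]. They associate a formula with every *chain*, a sequence of rules in which each rule depends positively on the next. A program is $\Gamma$-tight if, for some $n$, the assumptions $\Gamma$ and the completion refute the formulas of all chains of length $n$. Their small examples use $n=1$, and their description of a dynamic domain with horizon $k$ uses $n=k+2$. The definition does not say how to find $n$, or when to stop looking for it. How long may the chains have to be?

Consider the program

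$$
\begin{array}{l}
p(0),\\
p(t+1)\leftarrow p(t)\land 0\le t\land t<h,
\end{array}
\tag{1}
$$

where $h$ is a placeholder for an integer. If $\Gamma$ consists of the true facts about the integers and the assumption $h\le 100$, then the least suitable $n$ is 101. Without an assumption about $h$, no $n$ is suitable. Yet the ground instances of (1) contain no cycle and no infinite path, whatever integer $h$ denotes, so that we cannot detect the failure by looking for one.

Rules as simple as those of (1) can simulate counter machines, and one might expect the question to have no effective answer. We show that it has one. For stratified programs over the integers with order and addition of constants, in which each rule has at most one recursive atom, it is enough to examine chains of doubly exponential length. That length is sometimes necessary, and $\Gamma$-tightness is EXPSPACE-complete. The nonrecursive part of a body may contain negation and quantifiers. The assumptions may refer to placeholders, but not to predicates defined by the program. The equivalence that $\Gamma$-tightness guarantees is undecidable for the same programs.

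We have not found earlier bounds on $n$ or decision procedures for $\Gamma$-tightness. Related conditions include atomic tightness [16] and local tightness [7]; Heuer [12] notes the lack of algorithms for the latter. Zhou and Zhang [23] characterize the first-order definability of normal programs by a semantic boundedness condition.

The closest earlier work concerns machines. It is undecidable whether a counter machine halts from every configuration [2,13]. But Kari and Ollinger [14] showed that it is decidable whether a deterministic counter machine does so within a constant number of steps, and Dudenhefner [4] gave a certified procedure for two counters. Constant runtime is also decidable for some single-path linear loops [11], and bounds depending on the initial state are studied for monotonicity constraints in [1]. Our Lemma 2 gives an explicit bound for all nondeterministic transition systems that are first-order definable in the ordered integers, counter machines included. Its proof adapts Rackoff's induction [21], with a separate threshold for each coordinate as in [15]. The lower bound uses repeated squaring, in the manner of Lipton [18].

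Section 2 reviews the definitions, and Section 3 introduces linear programs. The results are stated in Section 4. The lower bounds are proved in Section 5, the upper bounds in Section 6, and the remaining claims in Sections 7 and 8.

## 2 Review: Completion and Γ-Tightness

Formulas are first-order formulas with equality, and $\neg F$ stands for $F\to\bot$. Predicate constants are either *defined* (intensional) or *background* (extensional). A *background formula* contains no defined predicates. Throughout the paper, $\Gamma$ is a set of background sentences.

A *program* is a finite set of rules $p(\mathbf t)\leftarrow\mathit{Body}$, where $p$ is defined and $\mathit{Body}$ is a formula. A fact has the body $\top$. The *completed definition* of $p$ is

$$
\forall\mathbf x\Bigl(p(\mathbf x)\leftrightarrow\bigvee\exists\mathbf z\,(\mathbf x=\mathbf t\land\mathit{Body})\Bigr),
$$

where the disjunction extends over the rules with $p$ in the head, and $\mathbf z$ lists the free variables of the rule. The conjunction of the completed definitions of the defined predicates of $\Pi$ is denoted by $\mathrm{Comp}[\Pi]$.

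The stable models of $\Pi$ are the models of a second-order sentence $\mathrm{SM}[\Pi]$ [9]. We need only one of its properties. Call $\Pi$ *definite* if atoms with defined predicates occur in its bodies only as conjunctive terms. The stable models of a definite program are its models in which the defined predicates are minimal, the background being fixed.

An occurrence in a formula is *positive* if it lies in the antecedents of an even number of implications. It is *nonnegated* if it lies in no subformula $\neg F$. A *chain* $C$ of length $n$ consists of

- rules $p_i(\mathbf t^i)\leftarrow\mathit{Body}_i$ of $\Pi$ ($0\le i\le n$), renamed so that they share no variables, and
- atoms $p_i(\mathbf u^i)$ ($1\le i\le n$), each with a positive nonnegated occurrence in $\mathit{Body}_{i-1}$.

Its *chain formula* is

$$
\bigwedge_{i=1}^n\mathbf u^i=\mathbf t^i\;\land\;\bigwedge_{i=0}^n\mathit{Body}_i .
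$$

We say that $C$ is *realizable* if this formula is satisfiable in some model of $\Gamma$ and $\mathrm{Comp}[\Pi]$. Segments of realizable chains are realizable. The program is *$\Gamma$-tight* if, for some $n\ge1$, no chain of length $n$ is realizable. We call the least such $n$ its *index*.

**Theorem** [17]. *If $\Pi$ is $\Gamma$-tight then $\Gamma\models\mathrm{SM}[\Pi]\leftrightarrow\mathrm{Comp}[\Pi]$.*

In [17], a background predicate $e$ is made intensional by adding the rule $e(\mathbf x)\leftarrow\neg\neg e(\mathbf x)$. The completed definition of $e$ is then logically valid, and this rule can only be the last in a chain. So that convention changes the index by at most 1.

## 3 Linear Programs

A program is *linear* if its defined predicates are divided into nonempty *layers* $1,\dots,\ell$ so that every rule with the head in layer $j$ has one of the forms

$$
p(\mathbf t)\leftarrow G, \tag{2}
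$$

$$
p(\mathbf t)\leftarrow q(\mathbf u)\land G. \tag{3}
$$

Here $q$ belongs to layer $j$, and $G$ is an arbitrary formula whose defined predicates belong to layers below $j$. Program (1) is linear, and so are Examples 1–3 of [17].

We analyze a linear program one layer at a time. A *system* of dimension $k\ge1$ consists of a finite set $Q$ and background formulas $R_{pq}(\mathbf x,\mathbf y)$ for $p,q\in Q$, where $\mathbf x,\mathbf y$ are $k$-tuples of variables. In an interpretation of the background, a *state* is a pair $(p,\mathbf a)$, where $p\in Q$ and $\mathbf a$ is a $k$-tuple of elements. There is an edge from $(p,\mathbf a)$ to $(q,\mathbf b)$ if $R_{pq}(\mathbf a,\mathbf b)$ holds. The length of a path is its number of edges, and a path may repeat states. The system is *bounded by* $m\ge1$ if no model of $\Gamma$ has a path of length $m$. It is *bounded* if it is bounded by some $m$.

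We say that the layers below $j$ are *eliminated* if we have background formulas $D_p$ for their predicates with the following property: under $\Gamma$, the completed definitions of these predicates are jointly equivalent to the explicit definitions $\forall\mathbf x(p(\mathbf x)\leftrightarrow D_p(\mathbf x))$. For $j=1$ this condition is vacuous.

In that case we define a system $S_j$. Its set $Q$ is layer $j$. Its dimension $k_j$ is the largest arity in that layer, or 1 if all arities are 0. A state $(p,\mathbf a)$ represents the atom $p(\mathbf a)$, with surplus coordinates ignored. Let $G^\circ$ be the result of substituting the formulas $D_p$ in $G$, and set

$$
B_p(\mathbf x)=\bigvee\exists\mathbf z\,(\mathbf x=\mathbf t\land G^\circ),
\qquad
R_{pq}(\mathbf x,\mathbf y)=\bigvee\exists\mathbf z\,(\mathbf x=\mathbf t\land\mathbf y=\mathbf u\land G^\circ).
$$

The first disjunction extends over the rules (2) for $p$, and the second over the rules (3) for $p$ and $q$. A state $(p,\mathbf a)$ is *basic* if $B_p(\mathbf a)$ holds.

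**Proposition 1.** *Let $\Pi$ be a linear program whose layers below $j$ are eliminated.*

*(a) If $S_j$ is not bounded then $\Pi$ is not $\Gamma$-tight.*

*(b) If $S_j$ is bounded by $m$, then a realizable chain has at most $m$ rules with heads in layer $j$. Furthermore, layer $j$ can be eliminated by taking $D_p(\mathbf x)$ to say that a path of length at most $m$ leads from $(p,\mathbf x)$ to a basic state.*

**Proof.** Given the definitions of the lower layers, the completed definitions of layer $j$ impose the following condition on the set $X$ of states that represent true atoms:

$$
\text{a state belongs to }X\text{ iff it is basic or has an edge into }X. \tag{4}
$$

(a) By König's lemma, there is an infinite sequence of elements of $Q$ such that each of its initial segments underlies a path in some model of $\Gamma$. By compactness, some model of $\Gamma$ has an infinite path.

In that model, interpret the lower layers by the formulas $D_p$. For layer $j$, let $X$ consist of the states that start an infinite path or a path to a basic state. This set satisfies (4). Interpret the higher layers one after another by the least solutions of their conditions of the form (4). We obtain a model of $\mathrm{Comp}[\Pi]$. All states of the infinite path belong to $X$, so that each of its edges comes from an instance of a rule (3) with a true body. Hence chains of all lengths are realizable.

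(b) Layers do not increase along a chain, so that the rules with heads in layer $j$ are consecutive. The atom linking two of them can only be the term $q(\mathbf u)$ of a rule (3). Thus $m+1$ such rules in a realizable chain would give a path of length $m$.

By induction on the length of the longest path from a state, (4) has exactly one solution: the set of states from which a basic state can be reached. The formulas $D_p$ describe this set. ∎

**Corollary 1.** *A linear program is $\Gamma$-tight iff the systems $S_1,\dots,S_\ell$, constructed one after another, are all bounded. If they are bounded by $m_1,\dots,m_\ell$, then the index is at most $m_1+\cdots+m_\ell$.*

The dynamic domain of [17, Section 6] involves choice rules. These are represented by adding the double negation of the head to the body. The program whose tightness is proved there is obtained in this way from a definite linear program. For definite programs, such terms do not affect our question:

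**Proposition 2.** *Let $\Pi'$ be obtained from a definite program $\Pi$ by adding the double negation of the head to the bodies of some rules. Then $\Pi'$ is $\Gamma$-tight iff $\Pi$ is, and the indices are the same.*

**Proof.** The added occurrences are negated, so that the chains of the two programs correspond to each other. Fix a model of $\Gamma$. Among the sets of atoms in which each member is the head of an instance of a rule of $\Pi$ with a true body, there is a greatest set $J$. It satisfies both completions and contains every model of either. Chain formulas are monotone in the defined predicates, so that it is enough to test their satisfiability in $J$. In $J$, the added terms follow from the original bodies. ∎

## 4 Main Theorem

In a program *over the integers*, the background consists of

- the symbols $0$ and $<$;
- for every integer $c$, a unary function constant, written $t+c$ with $c$ in binary;
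- additional object constants, called *placeholders*.

We write $s(t)$ for $t+1$, and we identify natural numbers with the *numerals* $0,s(0),s(s(0)),\dots$. By $T$ we denote the set of background sentences without placeholders that are true in $\mathbb Z$. The *size* of an expression is the number of occurrences of symbols in it, with each binary digit counted as a symbol.

**Main Theorem.** *Let $\Pi$ range over linear programs over the integers, let $\Delta$ range over finite sets of background sentences, and let $N$ be their total size.*

*(a) If $\Pi$ is $(T\cup\Delta)$-tight then its index is at most $2^{2^{O(N)}}$.*

*(b) For every $e\ge1$ there is a $T$-tight definite linear program of size $O(e)$, with predicates of arity at most 3, whose index exceeds $2^{2^e}$.*

*(c) Deciding whether $\Pi$ is $(T\cup\Delta)$-tight is EXPSPACE-complete. The problem is hard even for definite programs and empty $\Delta$.*

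**Example 1.** The program

$$
p(x,y)\leftarrow p(x+1,y)\land x<y\land y<x+10
$$

is $T$-tight. Its system has infinitely many edges in $\mathbb Z$, but it is bounded by 10, because $y-x$ decreases along a path. Without the last conjunctive term the system is unbounded, and the program is not $T$-tight. The infinite path used in Proposition 1(a) then lies in a nonstandard model of $T$.

**Example 2.** Consider the program with placeholders $a$, $b$:

$$
\begin{array}{l}
q(a),\qquad q(b),\\
p(x+1)\leftarrow p(x)\land\neg q(x)\land\exists yz\,(q(y)\land q(z)\land y\le x\land x\le z).
\end{array}
$$

After $q$ is eliminated, the nonrecursive part of the body says that $x$ is strictly between $a$ and $b$. So the program is $(T\cup\Delta)$-tight iff $T\cup\Delta$ entails a numerical bound on the distance between $a$ and $b$.

The next proposition shows that decidability is lost if we replace $\Gamma$-tightness by the equivalence that it guarantees, if we give up linearity, or if we enrich the background.

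**Proposition 3.**

*(a) It is undecidable whether a definite linear program $\Pi$ over the integers satisfies $T\models\mathrm{SM}[\Pi]\leftrightarrow\mathrm{Comp}[\Pi]$.*

*(b) For definite programs over the integers with at most two defined atoms in each body, $T$-tightness is undecidable, and the index is not bounded by any computable function of the size.*

*(c) Let $\Gamma$ be consistent, and suppose it entails that some terms $f_0(x)$, $f_1(x)$ define injective functions with disjoint ranges. Then $\Gamma$-tightness of definite linear programs is undecidable, and their index has no computable bound.*

Part (c) applies to the theory of the integers with addition: take $x+x$ and $x+x+1$.

Another natural choice of assumptions is Clark's equality theory CET [3]. It says that function constants denote injective functions with pairwise disjoint ranges, and that $x\ne t$ whenever the term $t$ properly contains $x$.

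**Proposition 4.** *Let the background be a fixed finite set of function constants, including an object constant and at least one constant of positive arity. If only one constant has positive arity, and it is unary, then the main theorem holds for this background, with CET in place of $T$. Otherwise, CET-tightness of definite linear programs is undecidable, and their index has no computable bound.*

## 5 A Larger Example

In this section we prove the lower bounds of the main theorem. We use only the symbols $0$ and $s$, and three properties of $T$: it is consistent, it makes $s$ injective, and it makes the numerals distinct.

Let $K_i=2^{2^i}$. The program $P_e$ consists of the facts

$$
\mathit{in}_0(0),\qquad \mathit{in}_0(s(0)),\qquad \mathit{add}_0(x,s(s(x)))
$$

and, for $0\le i\le e$, the rules

$$
\begin{array}{l}
\mathit{mul}_i(0,x,x),\\
\mathit{mul}_i(s(v),x,y)\leftarrow \mathit{mul}_i(v,x,z)\land \mathit{in}_i(v)\land \mathit{add}_i(z,y),\\
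\mathit{in}_{i+1}(y)\leftarrow \mathit{in}_i(v)\land \mathit{in}_i(x)\land \mathit{mul}_i(v,x,y),\\
\mathit{add}_{i+1}(x,y)\leftarrow \mathit{add}_i(0,v)\land \mathit{mul}_i(v,x,y).
\end{array}
$$

Each predicate forms its own layer, in the order $\mathit{in}_0,\mathit{add}_0,\mathit{mul}_0,\mathit{in}_1,\dots$.

**Proof of part (b).** We show by induction that the layers can be eliminated, and that

- $\mathit{in}_i(x)$ means that $x$ is one of $0,\dots,K_i-1$;
- $\mathit{add}_i(x,y)$ means that $y=s^{K_i}(x)$;
- $\mathit{mul}_i(v,x,y)$ means that $v=j$ and $y=s^{jK_i}(x)$ for some $j\in\{0,\dots,K_i\}$.

The first two claims hold for $i=0$. Assume them for $i$. Along an edge of the system for $\mathit{mul}_i$, the first argument changes from $j+1$ to $j$, where $0\le j<K_i$. So this system is bounded, and Proposition 1(b) gives the third claim. The first two claims for $i+1$ follow, since $K_{i+1}=K_i^2$ and the systems of these layers have no edges.

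By Corollary 1, $P_e$ is $T$-tight. The true atoms $\mathit{mul}_e(j,0,jK_e)$ for $j=K_e,\dots,0$ are the heads of a realizable chain of length $K_e$. ∎

A counter machine has an initial control state $q_0$, a halting state $q_f$, and one instruction for each state other than $q_f$. We describe instructions by *moves* $(q,\mathbf t)\Rightarrow(q',\mathbf t')$, each with a *guard* $G$. With two counters, for instance, incrementing the first is the move $(q,x,y)\Rightarrow(q',s(x),y)$. A test with a decrement is the pair of moves

$$
(q,0,y)\Rightarrow(q',0,y),\qquad (q,s(x),y)\Rightarrow(q'',x,y).
$$

The guard of a decrement is $s(x)\ne0$, and the other guards are $\top$. Exactly one move applies to a nonhalting configuration written with numerals, and it produces the next configuration. The *run* of the machine starts at $(q_0,\mathbf 0)$.

**Proof of hardness in part (c).** A counter machine can simulate a Turing machine that uses space $S$ with counter values at most $2^{O(S)}$ [10], and a halting run does not repeat configurations. Hence it is EXPSPACE-hard to decide, given a counter machine and $e$ in unary, whether its run halts within $K_e$ steps.

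Add to $P_e$ a layer consisting of the fact $\mathit{conf}_{q_0}(0,\mathbf 0)$ and, for every move, the rule

$$
\mathit{conf}_{q'}(s(v),\mathbf t')\leftarrow \mathit{conf}_q(v,\mathbf t)\land \mathit{in}_e(v)\land G.
$$

Its system is bounded, because of the first argument. By Proposition 1(b), $\mathit{conf}_q(v,\mathbf x)$ means that $v\in\{0,\dots,K_e\}$ and the run is at $(q,\mathbf x)$ after $v$ steps. Add a last layer

$$
\mathit{loop}\leftarrow \mathit{loop}\land \mathit{conf}_{q_f}(v,\mathbf x).
$$

Its system has a cycle if the run halts within $K_e$ steps, and has no edges otherwise. So the program is $T$-tight iff the run does not halt within $K_e$ steps. The construction takes polynomial time, and EXPSPACE is closed under complement. ∎

## 6 Proof of the Upper Bounds

Here $\Gamma$ is $T\cup\Delta$. Since $T$ is complete, a background sentence is consistent with $\Gamma$ iff it is true in $\mathbb Z$ for some values of the placeholders that satisfy $\Delta$. We therefore treat the placeholders as free variables $\mathbf h$, and we conjoin $\Delta$ to every formula $R_{pq}$. A system is then bounded by $m$ iff it has no path of length $m$ in $\mathbb Z$ for any value of $\mathbf h$.

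Sort a tuple of integers, breaking ties by position. The sorting permutation is its *order pattern*, and the intervals between neighbors are its *gaps*. For $d\ge1$, we write $\mathbf a\equiv_d\mathbf b$ if the two tuples have the same order pattern and the lengths of corresponding gaps are either equal or both at least $d$. Equivalently, any differences $a_i-a_j$ and $b_i-b_j$ are equal, or both at least $d$, or both at most $-d$. In particular, the relation is inherited by corresponding subtuples.

A background formula has *scale* $d$ if it has the same truth value in $\mathbb Z$ at $\mathbf a$ and at $\mathbf b$ whenever $(0,\mathbf a)\equiv_d(0,\mathbf b)$. A formula of scale $d$ also has every larger scale. An atomic formula with at most $N$ binary digits has scale $2^N$, and propositional connectives preserve scale. Quantifiers are handled by the usual back-and-forth argument for discrete orders (see [8]).

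**Lemma 1.** *If $F$ has scale $d$, then $\exists y_1\cdots y_mF$ and $\forall y_1\cdots y_mF$ have scale $(m+1)d$.*

**Proof.** Let $(0,\mathbf a)\equiv_{(m+1)d}(0,\mathbf a')$, and let $\mathbf b$ be an $m$-tuple. It is enough to find $\mathbf b'$ such that $(0,\mathbf a,\mathbf b)\equiv_d(0,\mathbf a',\mathbf b')$.

Copy, at the same distances, the members of $\mathbf b$ that coincide with a member of $(0,\mathbf a)$, lie outside its range, or lie in a gap that has the same length in both tuples. Any other gap has length at least $(m+1)d$ in both tuples. The members of $\mathbf b$ cut it into at most $m+1$ pieces; choose one of length at least $d$. In the corresponding gap of $(0,\mathbf a')$, reproduce the other pieces with their lengths truncated to $d$. At least $d$ remains for the chosen piece. ∎

The main step is a bound for a single system. We will show that a very long path contains two states that agree on their short gaps, while their other gaps are large in comparison with the number of steps between them. Stretching the large gaps makes these states indistinguishable and preserves the existence of a path from one to the other. In a bounded system this cannot happen.

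**Lemma 2.** *Consider a system of dimension $k$ with $r$ placeholders whose formulas $R_{pq}$ have scale $d$. Let*

$$
w=r+k+1,\qquad \kappa=|Q|\,w!\,w^{2k},\qquad M=2k(k+1)\kappa d .
$$

*If the system is bounded, then it is bounded by $M^{9^k}$.*

**Proof.** Set $L_{-1}=1$ and, for $0\le\rho\le2k$,

$$
L_\rho=2\kappa\,M_1\cdots M_\rho\,L_{\rho-1},\qquad M_{\rho+1}=k(k+1)d\,L_\rho . \tag{5}
$$

Then $M_1=M$, and the numbers $M_i$ increase.

Fix a value of $\mathbf h$. With a state $(p,\mathbf a)$ we associate the tuple $(0,\mathbf h,\mathbf a)$, of length $w$. A gap of this tuple is *active* if at least one of its ends is a coordinate of $\mathbf a$. There are at most $2k$ active gaps. Let $g_1\le g_2\le\cdots$ be their lengths, with $g_i=\infty$ when $i$ exceeds their number.

The *rank* of the state is the largest $\rho\in\{0,\dots,2k\}$ such that $g_i<M_i$ for all $i\le\rho$. Call the $\rho$ smallest active gaps *short*, and the other active gaps *long*. Short gaps have length less than $M_\rho$, and long gaps have length at least $M_{\rho+1}$. The *profile* of the state consists of $p$, the order pattern, and the positions and lengths of the short gaps. States of rank $\rho$ have at most $\kappa M_1\cdots M_\rho$ profiles.

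We prove the following by induction on $\rho=-1,0,\dots,2k$:

$$
\text{no path consists of }L_\rho\text{ states, all of rank at most }\rho. \tag{6}
$$

For $\rho=-1$ this holds because ranks are nonnegative. Suppose that (6) holds for $\rho-1$ and that some path violates it for $\rho$. Cut this path into $2\kappa M_1\cdots M_\rho$ blocks of $L_{\rho-1}$ states. By the induction hypothesis, we can select a state of rank exactly $\rho$ in each block. Two of the selected states, $(p,\mathbf a)$ and $(p,\mathbf b)$, have the same profile. A path of some length $n$, where $1\le n<L_\rho$, leads from the first to the second.

Let $\delta=kdL_\rho$. The formula saying that a path of length $n$ leads from $(p,\mathbf x)$ to $(p,\mathbf y)$ is obtained from a formula of scale $d$ by quantifying $(n-1)k$ variables. By Lemma 1, it has scale $\delta$. By (5), the short gaps of our two states have length less than $\delta$, and their long gaps have length at least $(k+1)\delta$.

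The system is bounded by some $m$. Choose $E\ge\delta$ that is a common scale of the formulas "a path of length $i$ starts at $(p,\mathbf x)$" for $i\le m$. In the combined tuple $(0,\mathbf h,\mathbf a,\mathbf b)$, lengthen by $E$ every gap of length at least $\delta$, keeping the first coordinate at 0. The result $(0,\mathbf h',\mathbf a',\mathbf b')$ is $\equiv_\delta$-equivalent to the original tuple. Hence, for the placeholder values $\mathbf h'$,

$$
\text{a path of length }n\text{ leads from }(p,\mathbf a')\text{ to }(p,\mathbf b'). \tag{7}
$$

Next we check that

$$
(0,\mathbf h',\mathbf a')\equiv_E(0,\mathbf h',\mathbf b'). \tag{8}
$$

The two order patterns were equal and have not changed. There are three kinds of gaps.

- An inactive gap joins the same two coordinates of $(0,\mathbf h')$ in both tuples, so that its lengths are equal.
- A short gap contains no gap that was lengthened. Its lengths were equal, because the profiles are the same, and they remain equal.
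- A long gap of either state is cut by the coordinates of the other state into at most $k+1$ pieces. One of the pieces has length at least $\delta$ and was lengthened. So this gap now has length at least $E$ in both tuples.

This proves (8). By the choice of $E$, the longest paths starting at $(p,\mathbf a')$ and at $(p,\mathbf b')$ have the same length. Since $n\ge1$, this contradicts (7), and (6) is proved.

Every state has rank at most $2k$, and $\mathbf h$ was arbitrary. So the system is bounded by $L_{2k}$, which is at most $M_{2k+1}$. It remains to estimate this number. For $\rho\ge1$, (5) gives

$$
M_{\rho+1}=2\kappa\,M_1\cdots M_\rho\cdot M_\rho .
$$

Since $2\kappa\le M$ and $1+(3^\rho-1)/2+3^{\rho-1}\le3^\rho$, it follows by induction that $M_{\rho+1}\le M^{3^\rho}$. Take $\rho=2k$. ∎

**Proof of part (a).** Let $\Pi$ be $\Gamma$-tight, so that all its systems are bounded. We compute a bound $m_j$ for $S_j$ and a common scale $d_j$ of the formulas $D_p$ of layers $1,\dots,j$, starting with $d_0=2^N$.

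In forming $G^\circ$, replace each atom $q(\mathbf t)$ of a lower layer by $\exists\mathbf v(\mathbf v=\mathbf t\land D_q(\mathbf v))$. Then $B_p$ and $R_{pq}$ are built from formulas of scale $d_{j-1}$ using connectives and quantifiers, with quantifiers nested at most $3N$ deep. By Lemma 1, they have scale $d=8^Nd_{j-1}$.

Let $M$ be the number defined in Lemma 2 for $S_j$ and this $d$, and let $m_j$ be the least power of 2 that is at least $M^{9^{k_j}}$. Then $S_j$ is bounded by $m_j$. By Lemma 1 we can take $d_j=(m_jk_j+1)d$.

Each of $|Q|$, $k_j$, $r$ is at most $N$, so that $\log M\le\log d_{j-1}+O(N^2)$. Consequently

$$
\log d_j\le10^{k_j}\bigl(\log d_{j-1}+O(N^2)\bigr).
$$

For each $j$, the program contains an atom of layer $j$ with at least $k_j$ symbols. Hence $k_1+\cdots+k_\ell\le N$, and $\log d_\ell\le10^N\cdot O(N^3)$. Each $m_j$ is at most $d_\ell$. By Corollary 1, the index is at most $Nd_\ell=2^{2^{O(N)}}$. ∎

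**Proof of membership in part (c).** The numbers $m_j$ can be computed without knowing whether $\Pi$ is $\Gamma$-tight. For $j=1,\dots,\ell$, we test whether $S_j$ has a path of length $m_j$ for some $\mathbf h$. If it has, then it is unbounded by Lemma 2, and we reject. Otherwise we eliminate layer $j$ and continue. We accept if no test finds a path. By Proposition 1, this procedure is correct.

To keep the formulas small, we use the doubling construction of Stockmeyer and Meyer [22]. Number the predicates of the layer, so that a state becomes a tuple of integers and the edge relation becomes one formula $W_0(\mathbf x,\mathbf y)$. Define $W_{i+1}(\mathbf x,\mathbf y)$ as

$$
\exists\mathbf z\,\forall\mathbf u\mathbf v\,\Bigl(\bigl((\mathbf u,\mathbf v)=(\mathbf x,\mathbf z)\lor(\mathbf u,\mathbf v)=(\mathbf z,\mathbf y)\bigr)\to W_i(\mathbf u,\mathbf v)\Bigr).
$$

Then $W_i$ describes paths of length $2^i$ and contains one copy of $W_0$. If we start from $W_0\lor\mathbf x=\mathbf y$ instead, we describe paths of length at most $2^i$, as needed for $D_p$. Each layer multiplies the length of our formulas by $O(N)$ and adds $2^{O(N)}$. So each test asks about the truth in $\mathbb Z$ of a sentence of length $L\le2^{O(N^2)}$.

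All subformulas of that sentence have scale $4^L$. Each quantifier can therefore be restricted to values at distance at most $4^L$ from 0 or from a value already chosen. These values have $O(L)$ digits, and the sentence can be evaluated in space polynomial in $L$. ∎

## 7 Proof of Proposition 3

For parts (a) and (b) we use the undecidability of halting for two-counter machines started with empty counters [20]. Let $C_0,C_1,\dots$ be the run of such a machine. For a configuration $C=(q,i,j)$, we abbreviate $p_q(i,j)$ by $p(C)$, and $p_q(i,j,v)$ by $p(C,v)$.

**(a)** Take the program that consists of

- the fact $p_{q_f}(x,y)$;
- the rule $p_q(\mathbf t)\leftarrow p_{q'}(\mathbf t')\land G$ for every move;
- the rule $p_q(x,y)\leftarrow p(C_0)$ for every $q$.

Over any model of $T$, the interpretation that makes all defined atoms true satisfies the completion. If the run halts, then the rules entail $p(C_0)$, and this interpretation is the only model of the program over the given background. So SM and Comp are equivalent under $T$. If the run does not halt, then making the atoms $p(C_i)$ false yields a smaller model. In that case the completion has a model that is not stable.

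**(b)** Take the facts $p_q(x,y,0)$ for all $q$ and, for every move, the rule

$$
p_q(\mathbf t,s(v))\leftarrow p_{q'}(\mathbf t',v)\land p(C_0,v)\land G. \tag{9}
$$

The least model of this program over $\mathbb Z$ satisfies its completion. Suppose that the run makes at least $H$ steps. By induction on $j$, the least model contains $p(C_i,j)$ whenever $i+j\le H$. The atoms $p(C_i,H-i)$ are then the heads of a realizable chain of length $H$. Thus the program is not $T$-tight if the run is infinite.

Suppose now that the run halts at $C_H$, and consider any model of $T$ and the completion. In that model, $p(C_H,v)$ implies $v=0$. For $i<H$, $p(C_i,v)$ implies that either $v=0$, or $v=s(v')$ for some $v'$ satisfying $p(C_{i+1},v')$. By backward induction, $p(C_0,v)$ implies $v\in\{0,\dots,H\}$.

Hence the body of (9) can be true only for these values of $v$. The last argument of the head decreases along a realizable chain, so that such a chain has length at most $H+1$. The program is $T$-tight, and its index exceeds $H$. Either a decision procedure or a computable bound on the index would therefore solve the halting problem.

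**(c)** Hooper [13] proved that it is undecidable whether a Turing machine has an infinite computation from some configuration, with arbitrary infinite tape contents allowed. By König's lemma, such a computation exists iff there are computations of all finite lengths.

Let the tape symbols be natural numbers, and let $[\alpha]t$ stand for the term $f_0^\alpha(f_1(t))$. Under $\Gamma$, the functions $[\alpha]$ are injective and have pairwise disjoint ranges. Take the facts $p_q(x,y)$ for all control states $q$. For an instruction that reads $\alpha$ in state $q$, writes $\beta$, enters $q'$ and moves right, take the rule

$$
p_q(x,[\alpha]y)\leftarrow p_{q'}([\beta]x,y).
$$

If it moves left, take the rules

$$
p_q([\gamma]x,[\alpha]y)\leftarrow p_{q'}(x,[\gamma][\beta]y)
$$

for all tape symbols $\gamma$. The completion says that all defined atoms are true.

In a model of $\Gamma$, every element codes an infinite word. The element $[\alpha]\xi$ codes $\alpha$ followed by the word coded by $\xi$, and an element outside the ranges of all $[\alpha]$ codes $00\cdots$. An atom $p_q(\xi,\eta)$ thus describes a configuration: $\xi$ codes the tape to the left of the head, read leftward, and $\eta$ codes the rest. A realizable chain of length $n$ describes $n$ steps of the machine.

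Conversely, a computation of $n$ steps visits finitely many cells. Coding their contents by terms, we obtain a realizable chain of length $n$.

So the program is $\Gamma$-tight iff the machine has no infinite computation, and its index is then the least $n\ge1$ such that no computation has $n$ steps. For a given $n$, the existence of a computation of $n$ steps is decidable. Hence a computable bound on the index would also decide Hooper's problem. ∎

## 8 Proof of Proposition 4

If two constants $f$, $g$ have positive arity, take $f_0(x)=f(x,\dots,x)$ and $f_1(x)=g(x,\dots,x)$. If some $g$ has arity at least 2, take $f_0(x)=g(x,\dots,x)$ and $f_1(x)=g(x,\dots,x,f_0(x))$. In the second case, $f_0(x)=f_1(y)$ implies $y=f_0(y)$, which contradicts CET. In both cases Proposition 3(c) applies.

Assume now that the background consists of a unary $s$ and object constants $c_0,\dots,c_r$. The lower bounds of Section 5 apply, with $c_0$ as 0. We obtain the upper bounds by a translation into the integers.

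For an integer $h>r$, let $A_h$ be the interpretation with the universe

$$
\{(i,j)\in\mathbb Z^2:\ i<0\ \lor\ (i<h\land j\ge0)\},
$$

in which $c_i$ denotes $(i,0)$ and $s(i,j)=(i,j+1)$. It is a model of CET.

Every sentence consistent with CET is true in some $A_h$. Indeed, a model of CET is a disjoint union of copies of $(\mathbb N,s)$ and $(\mathbb Z,s)$, with the object constants at the origins of different copies of $\mathbb N$. By compactness, a countable model has a countable elementary extension with infinitely many copies of $\mathbb Z$. If the number $h$ of copies of $\mathbb N$ is finite, this extension is isomorphic to $A_h$. The extensions in which that number is infinite are isomorphic to each other. So a sentence true in them follows from CET and the axioms "there are at least $n$ nonsuccessors" ($n=1,2,\dots$). By compactness, it is true in $A_h$ for all large $h$.

Translate $\Pi$ and $\Delta$ according to this description of $A_h$, with $h$ as a placeholder. Variables and terms become pairs, and the arities of defined predicates double. Quantifiers are relativized to the universe of $A_h$. The condition that the free variables of a rule belong to this universe is added to its body, and $r<h$ is added to the assumptions. The result is a linear program $\Pi^*$ over the integers and a set $\Delta^*$, of total size $O(N)$.

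By induction on layers, the system of layer $j$ of $\Pi^*$ describes, for each $h$ satisfying $\Delta^*$, the same edges between atoms as the system of layer $j$ of $\Pi$ does in $A_h$. The existence of a path of a given length is expressed by a sentence. Since every sentence consistent with CET is true in some $A_h$, the two systems are bounded by the same numbers.

By Corollary 1, $\Pi$ is $(\mathrm{CET}\cup\Delta)$-tight iff $\Pi^*$ is $(T\cup\Delta^*)$-tight. In that case the index of $\Pi$ is at most the sum of the numbers $m_j$ computed for $\Pi^*$ in Section 6. ∎

## 9 Conclusion

For linear programs over the ordered integers, and for linear programs with one unary function constant under Clark's axioms, the search for a suitable chain length can be stopped at a doubly exponential bound. That bound is optimal up to the constant in the top exponent. Over the integers, the condition of Lifschitz and Yang is thus a decidable test for an undecidable equivalence. Allowing a second recursive atom over the integers, or a second unary function constant under Clark's axioms, makes the test undecidable.

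The definition in [17] also allows assumptions that mention defined predicates. Our upper bounds do not cover them, and it would be useful to know which assumptions of this kind preserve decidability.
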